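\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ov}{\overline}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Log}{Log}

\title{Inference from a single heavy-tailed sample\\ with unknown Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

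\begin{document}
\maketitle

\begin{abstract}
We consider one sample of identically distributed heavy-tailed observations, linked by a Gaussian copula whose correlation matrix is unknown and unstructured. The margin is continuous and belongs to a Hall class, $\ov F(x)=\theta x^{-\alpha}(1+O(x^{-\xi}))$, with $(\alpha,\theta)$ in a compact rectangle and $\alpha\le\alpha_+$. All but a fraction $1/N$ of the latent correlations are at most a constant $\rho<1$. The dependence need not fade, and both the empirical distribution function and the Hill estimator can be inconsistent. We prove that, as $N\to\infty$, the whole marginal distribution, the pair $(\alpha,\theta)$ and extreme quantiles can each be estimated uniformly consistently if and only if $\rho<\xi/(\xi+\alpha_+)$. Below this threshold the tail index is recovered within $\exp(-c\sqrt{\log N})$. At and above it, $\theta$ cannot be estimated even when $\alpha$ is known. If the tail is exactly Pareto beyond a fixed point, every $\rho<1$ is allowed. The threshold comes from an uncertainty principle of Hardy's type.
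\end{abstract}

\section{Introduction}\label{sec:intro}

Heavy-tailed observations seldom arrive as independent draws. Insurance claims share the weather, firms share a market, and the degrees in a network are read off a single graph. Das \cite{das} proposed the Pareto-tailed Gaussian copula (P-GC) model for a heavy-tailed vector and estimated its parameters from independent copies of that vector. When applying the model to online networks, he pointed out that independence across nodes is hard to justify. In this article the Gaussian copula links the observations themselves, so that the whole data set is one draw from a P-GC distribution of very large dimension. We determine when its margin can be recovered if only an upper bound on the correlations is known.

The difficulty shows in the simplest example. Let $X_i=F^{\leftarrow}(\Phi(Z_i))$ with $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_i$, where $0<\rho<1$ and $W,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables. Given $W=w$, the observations are i.i.d.\ with tail
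\begin{equation}\label{eq:equi}
x\mapsto\ov\Phi\left(\frac{\Phi^{-1}(F(x))-\sqrt\rho\,w}{\sqrt{1-\rho}}\right).
\end{equation}
The empirical distribution converges to this random law and not to $F$. If $\ov F$ is regularly varying with index $-\alpha$, then \eqref{eq:equi} is regularly varying with index $-\alpha/(1-\rho)$, so the Hill estimator \cite{hill,mason} converges to the wrong value. Since \eqref{eq:equi} could equally be the margin of an independent sample, no other method can succeed under regular variation alone. We show that a standard second-order condition on the tail restores consistency for arbitrary correlation patterns, up to an explicit critical correlation.

\subsection{The model}\label{subsec:model}

The margins form a class of the type used by Hall and Welsh \cite{hw}.

\begin{definition}\label{def:F}
Fix $0<\alpha_-\le\alpha_+<\infty$, $0<\theta_-<\theta_+<\infty$, $\xi>0$, $B>0$ and $x_0\ge1$ with $\theta_+\le x_0^{\alpha_-}$. The class $\cF$ consists of the continuous distribution functions $F$ on $\R$ for which
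\[
\left|\frac{\ov F(x)}{\theta x^{-\alpha}}-1\right|\le Bx^{-\xi},\qquad x\ge x_0,
\]
for some $\alpha=\alpha(F)\in[\alpha_-,\alpha_+]$ and $\theta=\theta(F)\in[\theta_-,\theta_+]$.
\end{definition}

Apart from continuity, nothing is assumed about $F$ to the left of $x_0$.

\begin{definition}\label{def:C}
For $0\le\rho<1$ and $N>1$, the class $\cC(\rho,N)$ consists of the positive semi-definite correlation matrices $\Sigma=(r_{ij})$, of any order $n$, such that
\[
\#\{(i,j):r_{ij}>\rho\}\le n^2/N .
\]
\end{definition}

We observe $X_i=F^{\leftarrow}(\Phi(Z_i))$, $1\le i\le n$, where $Z\sim\mathcal N(0,\Sigma)$, and write $\P_{F,\Sigma}$ for the law of the sample. Estimators may use $n,N,\rho$ and the constants defining $\cF$, but not $\Sigma$. An estimator is \emph{uniformly consistent} if its error tends to zero in probability as $N\to\infty$, uniformly over $F\in\cF$ and $\Sigma\in\cC(\rho,N)$. Let $x_p(F)=\inf\{x:\ov F(x)\le p\}$.

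\begin{theorem}\label{thm:main}
Fix $\cF$, $\rho\in[0,1)$ and $a>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\displaystyle \rho<\rho_c:=\frac{\xi}{\xi+\alpha_+}$.
\item $F$ has a uniformly consistent estimator in the supremum norm.
\item The pair $(\alpha(F),\theta(F))$ has a uniformly consistent estimator.
\item $\log x_p(F)$, with $p=N^{-a}$, has a uniformly consistent estimator.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
\item If all off-diagonal entries of $\Sigma$ are at most $\rho$, then $\Sigma\in\cC(\rho,n)$. This covers factor models with any number of factors and unknown loadings, and dependence along an unknown graph. A stationary sequence whose correlations have upper limit below $\rho$ lies in $\cC(\rho,\sqrt n)$ for large $n$.
\item Student's $t$ tails have $\xi=2$ and generalized Pareto tails have $\xi=1$. For the corresponding nonparametric classes with $\alpha_+=4$, the thresholds are $1/3$ and $1/5$.
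\end{enumerate}
\end{remark}

\subsection{Motivation and related literature}\label{subsec:lit}

The results on tail estimation for dependent data that we know of rely on dependence that fades. Hsing \cite{hsing} and Drees \cite{drees} work under mixing conditions. Long memory is treated by Kulik and Soulier \cite{ks} for stochastic volatility models, and by Beran, Das and Schell \cite{bds} and Scheffel, Oesting and Stupfler \cite{sos} for linear processes. All these models are ergodic. The estimators of \cite{das}, and the pooled estimator of Dematteo and Cl\'emen\c con \cite{dc} for margins with a common tail index, use independent replicates.

When the dependence persists, sample averages converge to conditional expectations given the common shocks; see Andrews \cite{andrews}. Efron \cite{efron} and Azriel and Schwartzman \cite{as} describe the random shape of the empirical distribution of correlated normal variables. In these two papers the margin is known to be normal. Here it is the unknown, and to our knowledge it has not previously been shown to be estimable without either ergodicity or information on the structure of $\Sigma$.

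Our method starts from the fact that the empirical law of correlated normal scores, although random, is very smooth. The idea of reading a parameter from the decay of an empirical characteristic function is borrowed from deconvolution; see Butucea and Matias \cite{bm} and Jin and Cai \cite{jc}. The argument then has three parts.
\begin{enumerate}[(i)]
\item Two margins that both yield smooth scores give two analytic descriptions of the same empirical tail. Their difference decays like $x^{-\alpha-\xi}$ along the real $\log x$ axis in one direction, and grows at most like $|x|^{-\alpha/(1-\rho)}$ in the other.
\item If $\alpha+\xi>\alpha/(1-\rho)$, the difference must nearly vanish. This is the mechanism behind Hardy's uncertainty principle \cite{hardy} and Carlson's theorem, and it produces $\rho_c$.
\item The singularities of the normal quantile function, one of them reached at a complex zero of $\ov\Phi$, then force the two margins to agree.
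\end{enumerate}

Section \ref{sec:scores} studies the empirical law of the scores. Section \ref{sec:est} constructs the estimator and gives its rates, including the case of several margins with unequal tail indices. Section \ref{sec:sharp} proves that the threshold is sharp, and Section \ref{sec:concl} lists what remains open. The longer proofs are in Appendix \ref{app:proofs}, and the complex analysis they use is in Appendix \ref{app:aux}.

\subsection{Notations}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{11.3cm}}
$\varphi,\Phi,\ov\Phi$ & Standard normal density, distribution function and tail, extended to entire functions.\\
$\sigma^2$ & $1-\rho$.\\
$V(y)$ & $\ov\Phi^{-1}(e^{-y})$ for $y>0$, and its analytic continuations.\\
$z_*$ & A fixed complex zero of $\ov\Phi$, specified in Lemma \ref{lem:V}.\\
$\Log$ & The principal logarithm.\\
$b,c$ & Positive constants, respectively large and small, that depend only on $\rho$ and $\cF$.\\
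$C$ & A positive constant that may also depend on the bound $M$ below. The values of $b,c,C$ may change from line to line.
\end{tabular}
\end{center}

\section{Empirical distribution of the normal scores}\label{sec:scores}

Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\cC(\rho,N)$. Its empirical characteristic function $\psi$ satisfies
\begin{equation}\label{eq:ecf}
\E|\psi(t)|^2=\frac1{n^2}\sum_{i,j}e^{-t^2(1-r_{ij})}\le e^{-\sigma^2t^2}+\frac1N .
\end{equation}
Thus $\psi$ has Gaussian decay up to the frequency $K:=\sigma^{-1}\sqrt{\log N}$. We turn this into a criterion that can be evaluated at any vector.

\begin{definition}\label{def:Q}
Let $\mu$ be the empirical measure of a vector in $\R^n$, with characteristic function $\psi$. Its \emph{smoothed tail} is the entire function
\[
g(z)=\ov\Phi(z)+\frac1{2\pi}\int_{-K}^{K}\frac{\psi(t)-e^{-t^2/2}}{\ii t}\,e^{-\ii tz}\,dt ,
\]
which is real on $\R$. The \emph{discrepancy} of the vector is $Q=\max(Q_1,Q_2,Q_3)$, where
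\[
Q_1=\int_\R\frac{|\psi(t)-e^{-t^2/2}|^2}{t^2}\min(e^{\sigma^2t^2},N)\,dt,\qquad
Q_2=\int_\R\frac{e^{x^2/2}}{1+x^2}\,\mu(dx),\qquad
Q_3=\frac1{|g'(z_*)|}.
\]
\end{definition}

The first two terms control the smoothness and the tails of $\mu$.

\begin{lemma}\label{lem:reg}
If $Q_1\le M$ and $Q_2\le M$, then:
\begin{enumerate}[(a)]
\item $|g(x+\ii y)|\le Ce^{y^2/(2\sigma^2)}$ for all $x,y\in\R$;
\item both $\mu((x,\infty))$ and $\mu([x,\infty))$ are within $CN^{-1/3}$ of $g(x)$, for all $x\in\R$;
\item $\mu(\{z:|z|\ge x\})\le C(1+x^2)e^{-x^2/2}$ for $x\ge0$;
\item $\mu((-\infty,-x])\ge C^{-1}e^{-bx^2}-CN^{-1/3}$ for $x\ge0$.
\end{enumerate}
\end{lemma}

The true scores have bounded discrepancy, whatever the correlation pattern.

\begin{proposition}\label{prop:tight}
For every $\rho\in[0,1)$ and $\eta>0$ there is $M<\infty$ such that $\P(Q(Z)>M)\le\eta$ whenever $N>1$ and $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\cC(\rho,N)$.
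\end{proposition}

Both results are proved in Appendix \ref{app:proofs}.

\begin{remark}
The role of $Q_3$ is seen by scoring an independent sample from the tail $x^{-2\alpha}$ with the wrong tail $x^{-\alpha}$. The scores then have tail $\ov\Phi^2$, that of the minimum of two independent normal variables. This law has a normal convolution factor of variance $1/2$, so for $\rho\ge1/2$ neither $Q_1$ nor $Q_2$ detects the error. Its density $2\varphi\ov\Phi$, however, vanishes at $z_*$.
\end{remark}

\section{Parameter estimation}\label{sec:est}

For a candidate $G\in\cF$, let $Q(G)$ be the discrepancy of the vector $(\Phi^{-1}(G(X_i)))_{i\le n}$. Put $Q(G)=\infty$ if some $G(X_i)$ equals $0$ or $1$. Fix a sequence $(G_m)$ that is dense in $\cF$ for the supremum norm. Define $\hat F$ to be the first $G_m$ for which
\[
Q(G_m)\le 1+\inf_{m'} Q(G_{m'}),
\]
and set
\[
\hat\alpha=\alpha(\hat F),\qquad \hat\theta=\theta(\hat F),\qquad \hat x_p=(\hat\theta/p)^{1/\hat\alpha}.
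\]
The sequence serves only to make the choice measurable. The estimator does not use the order of the observations.

The central result is deterministic. It says that one data set cannot have two substantially different explanations of bounded discrepancy.

\begin{theorem}[Stability]\label{thm:stab}
Let $\rho<\rho_c$. There is $c>0$, depending only on $\rho$ and $\cF$, with the following property. For every $M$ and $\eta>0$ there is $N_0$ such that, for $N\ge N_0$ and any data $X_1,\dots,X_n$, any two $F_0,F_1\in\cF$ with $Q(F_0)\le M$ and $Q(F_1)\le M$ satisfy
\[
|\alpha(F_0)-\alpha(F_1)|\le e^{-c\sqrt{\log N}},\qquad
|\theta(F_0)-\theta(F_1)|\le e^{-(\log N)^c},\qquad
\|F_0-F_1\|_\infty\le\eta .
\]
\end{theorem}

The proof is in Appendix \ref{app:stab}.

\begin{theorem}[Consistency]\label{thm:cons}
Let $\rho<\rho_c$ and let $c$ be as in Theorem \ref{thm:stab}. The following hold as $N\to\infty$, uniformly over $F\in\cF$ and $\Sigma\in\cC(\rho,N)$.
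\begin{enumerate}[(i)]
\item With probability tending to one,
\[
|\hat\alpha-\alpha(F)|\le e^{-c\sqrt{\log N}}\quad\text{and}\quad|\hat\theta-\theta(F)|\le e^{-(\log N)^c}.
\]
\item $\|\hat F-F\|_\infty\to0$ in probability.
\item If $p=p_N\to0$ and $\log(1/p)=o(e^{c\sqrt{\log N}})$, then $\hat x_p/x_p(F)\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $F$ is continuous, $\Phi^{-1}(F(X_i))=Z_i$. The discrepancy is a continuous function from $\R^n$ to $(0,\infty]$, so $Q(\hat F)\le Q(Z)+1$. By Proposition \ref{prop:tight}, for each $\eta>0$ there is $M$ such that both $Q(F)$ and $Q(\hat F)$ are at most $M+1$ with probability at least $1-\eta$. Theorem \ref{thm:stab} gives (i) and (ii), because $c$ does not depend on $M$.

By Definition \ref{def:F},
\begin{equation}\label{eq:quant}
\log x_p(F)=\alpha(F)^{-1}\log(\theta(F)/p)+o(1),\qquad p\to0,
\end{equation}
uniformly over $\cF$. Hence (iii) follows from (i).
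\end{proof}

\begin{corollary}\label{cor:exact}
Restrict the margins to the continuous $F$ with $\ov F(x)=\theta x^{-\alpha}$ for $x\ge x_0$, where $\alpha,\theta,x_0$ are as in Definition \ref{def:F}. Then for every $\rho<1$ there is an estimator for which the conclusions of Theorem \ref{thm:cons} hold.
\end{corollary}

\begin{proof}
These margins belong to $\cF$ for every $\xi$. Choose $\xi>\alpha_+\rho/(1-\rho)$.
\end{proof}

\subsection{Parameter estimation in higher dimensions}

We return to the setting of \cite{das}, with $d$ margins that may have unequal tail indices, and drop the independence of the rows.

\begin{corollary}\label{cor:multi}
Fix $d$ and suppose that the $nd$ variables $X_i^j$ have a Gaussian copula. Let column $j$ have its margin $F_j$ in a class $\cF_j$ as in Definition \ref{def:F}, and its latent correlation matrix in $\cC(\rho_j,N)$, where $\rho_j$ is below the threshold of $\cF_j$. Then Theorem \ref{thm:cons} holds simultaneously for all $d$ margins, with no condition on the correlations between columns.
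\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:cons} to each column and take a union bound.
\end{proof}

\begin{remark}
The correlation \emph{within} a row cannot be estimated consistently in this setting for any $\rho>0$, even with known margins. Take $Z_i^j=\sqrt\rho\,W^j+\sigma\varepsilon_i^j$ for $j=1,2$, with independent standard normal $\varepsilon_i^j$, and let $(W^1,W^2)$ be standard bivariate normal with correlation $0$ or $1/2$. The within-row correlation is then $0$ or $\rho/2$. For every $n$, the total variation distance between the two sample laws is at most that between the two laws of $(W^1,W^2)$, which is less than one.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

At the threshold, a correlated part of the sample can hide inside the second-order term of the margin.

\begin{theorem}\label{thm:lower}
Let $\rho\ge\rho_c$. There are $\kappa,p_0>0$ and $x_1\in\R$, depending only on $\cF$, such that the following holds. Let $\tau(F)$ be any one of $\theta(F)$, $F(x_1)$, or $\log x_p(F)$ with $p\le p_0$. Then for all $n\ge N>1$ and every estimator $\hat\tau$ based on $n$ observations,
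\[
\sup_{F,\Sigma}\P_{F,\Sigma}\bigl(|\hat\tau-\tau(F)|\ge\kappa\bigr)\ge\frac18 .
\]
The supremum may be restricted to $F\in\cF$ with $\alpha(F)=\alpha_+$, and to $n\times n$ matrices $\Sigma\in\cC(\rho,N)$ with off-diagonal entries in $\{0,\rho_c\}$.
\end{theorem}

\begin{proof}
We may take $\rho=\rho_c$, so that $\sigma^{-2}=1+\xi/\alpha_+$. Write $\alpha=\alpha_+$ and $\theta=\theta_+$, and let $F_*\in\cF$ be given by $\ov F_*(x)=\min(1,\theta x^{-\alpha})$.

Let $I_1,\dots,I_n$ be Bernoulli$(\delta)$ variables and $W,\varepsilon_1,\dots,\varepsilon_n$ standard normal variables, all independent. Put
\[
Z_i=I_i(\sqrt\rho\,W+\sigma\varepsilon_i)+(1-I_i)\varepsilon_i,\qquad X_i=F_*^{\leftarrow}(\Phi(Z_i)).
\]
Given $(I_i)$, the sample has law $\P_{F_*,\Sigma}$ with $r_{ij}=\rho I_iI_j$ for $i\ne j$. Given $W=w$ instead, it is i.i.d.\ with the continuous tail
\[
\ov F_w(x)=(1-\delta)\ov F_*(x)+\delta\,\ov\Phi\left(\frac{z-\sqrt\rho\,w}{\sigma}\right),\qquad z=\Phi^{-1}(F_*(x)).
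\]

The ratio $\ov\Phi((z+\sqrt\rho)/\sigma)/\ov\Phi(z)^{1/\sigma^2}$ tends to $1$ as $z\to-\infty$. As $z\to\infty$ it is of order $z^{1/\sigma^2-1}e^{-\sqrt\rho z/\sigma^2}$. It is therefore bounded, and for $w\le-1$ and $x\ge x_0$ we obtain
\[
0\le\frac{\ov F_w(x)}{(1-\delta)\theta x^{-\alpha}}-1\le\frac{b\delta}{1-\delta}\,x^{-\xi}.
\]
Fix $\delta>0$ so small that $b\delta/(1-\delta)\le B$ and $(1-\delta)\theta_+\ge\theta_-$. Then every $F_w$ with $w\le-1$ lies in $\cF$ and has parameters $(\alpha,(1-\delta)\theta)$. By the last display and \eqref{eq:quant}, we can choose $x_1,p_0,\kappa$ so that $|\tau(F_w)-\tau(F_*)|\ge2\kappa$ for all $w\le-1$ and each of the three functionals.

Let $\eta$ be the supremum in the theorem, let $q=\Phi(-1)$, and let $E=\{|\hat\tau-\tau(F_*)|<\kappa\}$. Conditioning on $(I_i)$ gives $\P(E)\ge1-\eta$. Conditioning on $W$ gives $\P(E)\le1-q+q\eta$. Hence $\eta\ge q/(1+q)>1/8$.
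\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:cons}, (i) implies (ii), (iii) and (iv). By Theorem \ref{thm:lower}, each of these fails when (i) fails.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Gaussian dependence of unknown form, a Pareto tail of second order $\xi$ determines the entire margin from one sample exactly when $\alpha_+\rho/(1-\rho)<\xi$. We close with the limits of this result.
\begin{enumerate}[(i)]
\item For $\rho\ge\rho_c$ we have shown that $F$, $\theta$ and extreme quantiles cannot be estimated. Whether $\alpha$ alone can be estimated in that range is left open.
\item The rates in Theorem \ref{thm:cons} are faster than every power of $\log N$, which suffices for extrapolation to any level $N^{-a}$. They are slower than the polynomial rate for independent data \cite{hw}, and we do not claim that they are optimal.
\item The estimator is defined by a nonconvex optimization and needs the bounds $\rho$, $N$ and $\cF$. We have not studied its computation or its accuracy in samples of moderate size.
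\item Identification uses the exact Gaussian form of the copula. The theorem describes the information available within that model and makes no claim of robustness outside it.
\end{enumerate}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:reg}}

(a) Integrating $\varphi$ along a horizontal line gives $|\ov\Phi(x+\ii y)|\le e^{y^2/2}$. By the Cauchy--Schwarz inequality, the integral in the definition of $g$ has modulus at most
\[
Q_1^{1/2}\Bigl(\int_\R e^{-\sigma^2t^2+2ty}\,dt\Bigr)^{1/2}\le Ce^{y^2/(2\sigma^2)}.
\]

(b) Let $T(x)=\mu((x,\infty))$. The Fourier transform of $T-\ov\Phi$ is $(\psi(t)-e^{-t^2/2})/(\ii t)$. Plancherel's identity therefore gives $\int_\R(T-g)^2\le Q_1/(2\pi N)$. By (a) and Cauchy's estimate, $g$ is Lipschitz on $\R$ with constant at most $C$. Since $T$ is monotone, $|T(x)-g(x)|=\delta$ implies $|T-g|\ge\delta/2$ on an interval of length $\delta/(2C)$ on one side of $x$. Hence $\delta^3\le C/N$. Taking left limits gives the claim for $\mu([x,\infty))$.

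(c) This is Markov's inequality, as $e^{x^2/2}/(1+x^2)$ increases on $[1,\infty)$.

(d) We may assume that $N$ is large, since otherwise the bound is made trivial by enlarging $C$. By (b) and (c), there is $x_M\ge1$, depending only on $M$, with $|1-g(x_M)|\ge1/2$. By monotonicity it suffices to treat $x\ge x_M$.

On $[-2x,-x]$ we have $|1-g|\le m:=\mu((-\infty,-x])+CN^{-1/3}$, and we may assume $m\le1$. On the disc $|z|\le3x$ we have $|1-g|\le Ce^{9x^2/(2\sigma^2)}$. In this disc slit along $[-2x,-x]$, the harmonic measure of the slit at points of $[0,x]$ is at least an absolute constant $\omega_0>0$, by scaling. The two-constants theorem (Appendix \ref{app:aux}) yields
\[
\tfrac12\le m^{\omega_0}\,Ce^{9x^2/(2\sigma^2)},
\]
which is the claim. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

By \eqref{eq:ecf} and $\E\psi(t)=e^{-t^2/2}$,
\[
\E|\psi(t)-e^{-t^2/2}|^2\le\min\bigl(t^2,\ e^{-\sigma^2t^2}+N^{-1}\bigr).
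\]
Splitting the integral at $|t|=1$ gives $\E Q_1\le2e+4$. Also $\E Q_2=\sqrt{\pi/2}$. It remains to prove a uniform small-ball estimate for
\[
Y=g'(z_*)=-\varphi(z_*)-\frac1{2\pi}\int_{-K}^K(\psi(t)-e^{-t^2/2})e^{-\ii tz_*}\,dt .
\]
Note that $\E Y=-\varphi(z_*)\neq0$.

We use the Gaussian rotation of Maurey and Pisier \cite{pisier}, with a complex angle. Let $Z'$ be an independent copy of $Z$. For $s\in\mathbb C$, define $\psi_s$ and $Y(s)$ by replacing $Z$ with $Z\cos s+Z'\sin s$. Then $Y(s)$ is entire and $2\pi$-periodic. Since $|\cos s|^2+|\sin s|^2=\cosh(2\Im s)$,
\[
\E|\psi_s(t)|^2=\frac1{n^2}\sum_{i,j}\exp\bigl\{-t^2(1-r_{ij}\cosh(2\Im s))\bigr\}.
\]
Choose $h>0$ with $\cosh(4h)=1+\sigma^2/2$. For $|\Im s|\le2h$ and $|t|\le K$, the right side is at most
\[
e^{-\sigma^2t^2/2}+N^{-1}e^{\sigma^2t^2/2}\le2e^{-\sigma^2t^2/2}.
\]
Minkowski's inequality gives $\E|Y(s)|^2\le b$ on this strip. By periodicity and the sub-mean value property, $Y^*=\sup_{|\Im s|\le h}|Y(s)|$ satisfies $\E(Y^*)^2\le b$. With $a_0=|\varphi(z_*)|/2$, the Paley--Zygmund inequality gives $\P(|Y|\ge a_0)\ge c$.

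Let $\mathcal H_H$ be the set of $2\pi$-periodic analytic functions on $|\Im s|<h$ that are bounded by $H$ and satisfy $\max_\R|f|\ge a_0$. Put
\[
\lambda_H(u)=\sup_{f\in\mathcal H_H}\frac1{2\pi}\operatorname{Leb}\{s\in[0,2\pi]:|f(s)|\le u\}.
\]
The set $\mathcal H_H$ is compact by Montel's theorem, and each of its members has finitely many zeros in $[0,2\pi]$. Hence $\lambda_H(u)\to0$ as $u\to0$.

For real $s$, the variables $Y(s)$ and $Y(s+\pi/2)$ are independent copies of $Y$. Averaging over $s$,
\[
c\,\P(|Y|\le u)\le\frac1{2\pi}\int_0^{2\pi}\P\bigl(|Y(s)|\le u,\ |Y(s+\pi/2)|\ge a_0\bigr)\,ds\le\frac b{H^2}+\lambda_H(u).
\]
Let $u\to0$ and then $H\to\infty$. None of these bounds depends on $N$ or $\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

For $\nu=0,1$, let $\alpha_\nu,\theta_\nu$ be the parameters of $F_\nu$. Let $\mu_\nu$ and $g_\nu$ be the empirical measure and the smoothed tail of the scores under $F_\nu$. Label the two so that $\alpha_0\ge\alpha_1$. Put
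\[
\ell_\nu=\frac{\log\theta_\nu}{\alpha_\nu},\qquad
A_\nu(\ell)=g_\nu\bigl(V(\alpha_\nu(\ell-\ell_\nu))\bigr),\qquad D=A_0-A_1 .
\]
The variable $\ell$ stands for $\log x$. Throughout, $N$ is large in terms of $M$, and $R\ge8$ is a large constant depending only on $\cF$.

By Lemma \ref{lem:V}(i), $A_\nu$ continues analytically to a neighborhood of $\{|\ell|\ge R/2,\ |\arg\ell|\le\pi\}$, the two sides of the negative axis being distinct. The same lemma gives $(\Im V(y))^2=|y|-\Re y+O(\log|y|)$. With Lemma \ref{lem:reg}(a), we obtain on this set
\begin{equation}\label{eq:growth}
|A_\nu(\ell)|\le C|\ell|^b\exp\left\{\frac{\alpha_0(|\ell|-\Re\ell)}{2\sigma^2}\right\}.
\end{equation}

\medskip\noindent\emph{Step 1: decay on the positive axis.}
Let $U=\log N/(3(\alpha_++\xi))$. We claim that
\begin{equation}\label{eq:decay}
|D(\ell)|\le C\ell^be^{-(\alpha_0+\xi)\ell},\qquad R\le\ell\le U.
\end{equation}
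For real $\ell\ge R/2$, define $\tilde\ell_\nu=\tilde\ell_\nu(\ell)$ by $\ov F_\nu(e^\ell)=e^{-\alpha_\nu(\tilde\ell_\nu-\ell_\nu)}$. This is a continuous function of $\ell$, and $|\tilde\ell_\nu-\ell|\le be^{-\xi\ell}\le1$ by Definition \ref{def:F}.

Let $S(\ell)$ be the proportion of observations exceeding $e^\ell$. It lies between $\mu_\nu((v,\infty))$ and $\mu_\nu([v,\infty))$, where $v=V(\alpha_\nu(\tilde\ell_\nu-\ell_\nu))$. Parts (b) and (c) of Lemma \ref{lem:reg}, the latter for $\nu=0$, give
\begin{equation}\label{eq:fit}
|S(\ell)-A_\nu(\tilde\ell_\nu)|\le CN^{-1/3},\qquad S(\ell)\le C\ell^2e^{-\alpha_0\ell}.
\end{equation}
By the intermediate value theorem for $\tilde\ell_\nu$, \emph{both} functions satisfy $|A_\nu(\ell)|\le C\ell^2e^{-\alpha_0\ell}$ on $[R-2,U+2]$.

The derivatives satisfy a similar bound. Let $\ell\in[R-1,U+1]$. By \eqref{eq:growth}, $|A_\nu|\le C\ell^b$ on the disc of radius $2$ about $\ell$. So the Taylor polynomial of degree $m$ at $\ell$ is within $C\ell^b2^{-m}$ of $A_\nu$ on $[\ell-1,\ell+1]$. Bernstein's inequality states that $|P'(0)|\le m\max_{[-1,1]}|P|$ for polynomials of degree at most $m$. Taking $m=\lceil\alpha_0\ell/\log2\rceil$, we get
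\[
|A_\nu'(\ell)|\le C\ell^be^{-\alpha_0\ell}.
\]
Thus replacing $\tilde\ell_\nu$ by $\ell$ in \eqref{eq:fit} costs at most $C\ell^be^{-(\alpha_0+\xi)\ell}$. As $N^{-1/3}\le e^{-(\alpha_0+\xi)\ell}$ for $\ell\le U$, this proves \eqref{eq:decay}.

\medskip\noindent\emph{Step 2: the uncertainty principle.}
The assumption $\rho<\rho_c$ says that
\[
3\gamma:=\xi-\alpha_+\rho/(1-\rho)>0 .
\]
Let $f(\ell)=D(\ell)\exp\{(\alpha_0/\sigma^2+\gamma)\ell\}$. By \eqref{eq:decay}, $|f(\ell)|\le C\ell^be^{-2\gamma\ell}\le Ce^{-\gamma\ell}$ on $[R,U]$. By \eqref{eq:growth}, $|f|\le C$ on both sides of the negative axis, and $|f(\ell)|\le Ce^{b|\ell|}$ throughout. Lemma \ref{lem:hardy} gives
\begin{equation}\label{eq:small}
|D(\ell)|\le Ce^{-c\sqrt{\log N}},\qquad|\ell-3R|\le R.
\end{equation}

We shall use the following consequence of Lemma \ref{lem:chain}. Suppose that a path of bounded length starts at $3R$, and that $D$ continues analytically, with $|D|\le C$, in a tube of fixed width around it. Then \eqref{eq:small} holds, with a smaller $c$, in a disc of fixed radius about the endpoint. Here ``bounded'' and ``fixed'' mean in terms of $\rho$ and $\cF$ only, so $c$ stays independent of $M$.

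Let $\ell_*=\max(\ell_0,\ell_1)$. Since $V$ is real analytic on $(0,\infty)$, this applies in particular to real segments that stay a fixed distance to the right of $\ell_*$.

\medskip\noindent\emph{Step 3: the points $\ell_0$ and $\ell_1$ nearly coincide.}
Let $\Delta=|\ell_0-\ell_1|$, which is bounded. We claim that
\begin{equation}\label{eq:gap}
\Delta\le e^{-(\log N)^c}.
\end{equation}
Assume $\Delta>0$, and put $L=\log(1/\Delta)$ and $L_+=\max(L,0)$. Let $j$ be the index with $\ell_j=\ell_*$, and let $j'$ be the other one. We bound $D$ from below and from above at the point $\ell=\ell_*+e^{-w}$.

For the lower bound take $w$ real and large, and recall that $\Phi(V(y))=1-e^{-y}$. By Lemma \ref{lem:reg}(b) and (c),
\[
1-A_j(\ell)\le Ce^{-w/2}+CN^{-1/3}.
\]
Next, $V(\alpha_{j'}(\ell-\ell_{j'}))\ge V(\alpha_{j'}\Delta)$. If $x=-V(\alpha_{j'}\Delta)$ is positive, then $e^{-x^2/2}\ge\Phi(-x)\ge ce^{-L_+}$. So Lemma \ref{lem:reg}(b) and (d) give
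\[
1-A_{j'}(\ell)\ge C^{-1}e^{-b_1L_+}-CN^{-1/3},
\]
with $b_1$ independent of $M$. Choose $w_1=2b_1L_++C_1$, where $C_1$ is a sufficiently large constant depending on $M$. Then
\begin{equation}\label{eq:below}
|D(\ell_*+e^{-w_1})|\ge e^{-w_1/2}-CN^{-1/3}.
\end{equation}

For the upper bound let $w_0$ be a large constant depending only on $\cF$; we may assume $w_1\ge w_0+3$. Put
\[
\Gamma=\{L+\ii s:|s|\ge\pi\},\qquad
\mathcal D=\{w:\Re w>w_0,\ \operatorname{dist}(w,\Gamma)>1\}.
\]
We check that both $A_\nu(\ell_*+e^{-w})$ are analytic on $\mathcal D$ and bounded there by $Ce^{b|w|}$.

For $A_j$ the argument of $V$ is $\alpha_je^{-w}$, and the claim follows from Lemmas \ref{lem:V}(ii) and \ref{lem:reg}(a). For $A_{j'}$ the argument is $y=\alpha_{j'}(\Delta+e^{-w})$. Let $r_1$ be as in Lemma \ref{lem:V}(ii). If $\alpha_{j'}\Delta\ge r_1/2$, then $y$ stays in a small neighborhood of a fixed compact subinterval of $(0,\infty)$, where $V$ is analytic and bounded. Otherwise $0<|y|<r_1$, and a logarithm of $\Delta+e^{-w}$ on $\mathcal D$ is
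\[
\begin{cases}-w+\Log(1+e^{w-L}),&\Re w\le L,\\ -L+\Log(1+e^{L-w}),&\Re w\ge L.\end{cases}
\]
The two expressions agree on the gap in $\Gamma$. They are $O(|w|)$ on $\mathcal D$, because the zeros of $\Delta+e^{-w}$ lie in $\Gamma$. So the same two lemmas apply.

By Step 2, the bound \eqref{eq:small} holds in a disc of fixed radius about $w=w_0+1$. For real $w\ge w_0+1$, the disc with center $w$ and radius $4r(w)$ lies in $\mathcal D$, where
\[
r(w)=\tfrac14\min\{w-w_0,\ (1+|w-L|)/2\}.
\]
Move the center from $w_0+1$ to $w_1$ in steps of length $r(w)/2$. Since $r$ is $\frac14$-Lipschitz, this gives a chain as in Lemma \ref{lem:chain}. Including a bounded number of initial discs, its length is at most
\[
b+b\int_{w_0+1}^{w_1}\frac{dw}{r(w)}\le b\log w_1 .
\]
On these discs $|D|\le Ce^{bw_1}$. Hence, with $b_2$ independent of $M$,
\begin{equation}\label{eq:above}
|D(\ell_*+e^{-w_1})|\le C\exp\bigl\{b_2w_1-c\,w_1^{-b_2}\sqrt{\log N}\bigr\}.
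\end{equation}

If $w_1^{b_2+1}\le(\log N)^{1/4}$, the exponent in \eqref{eq:above} is at most $w_1(b_2-c(\log N)^{1/4})$. This contradicts \eqref{eq:below} for large $N$. Therefore $w_1^{b_2+1}>(\log N)^{1/4}$, and \eqref{eq:gap} follows from the definition of $w_1$.

\medskip\noindent\emph{Step 4: the tail indices nearly coincide.}
Fix $r_0\in(0,1)$ with $2\alpha_+r_0<r_1$. By \eqref{eq:gap} we have $\Delta<r_0/4$. Continue $D$ along the real axis from $3R$ to $\ell_*+r_0$, and then $k_0$ times clockwise around the circle $|\ell-\ell_*|=r_0$, with $k_0$ as in Lemma \ref{lem:V}(iii). This circle encloses both $\ell_0$ and $\ell_1$. By Lemma \ref{lem:V}(ii), $|D|\le C$ in a tube of fixed width around the path.

By Lemma \ref{lem:V}(iii), at the end of the path $D$ has become
\[
D^+(\ell)=h_0\bigl(e^{-\alpha_0(\ell-\ell_0)}\bigr)-h_1\bigl(e^{-\alpha_1(\ell-\ell_1)}\bigr),\qquad h_\nu=g_\nu\circ\zeta .
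\]
Each $h_\nu$ is analytic in the unit disc. So $D^+$ is analytic and bounded by $C$ on $\Re\ell\ge\ell_*+r_0/2$. Continuing inside this half-plane, Step 2 gives
\[
|D^+(\ell_*+1+\ii s)|\le Ce^{-c\sqrt{\log N}},\qquad|s|\le4\pi/\alpha_- .
\]

The first term of $D^+$ has period $2\pi\ii/\alpha_0$. Comparing $D^+$ at $\ell$ and $\ell+2\pi\ii/\alpha_0$, and writing $\lambda=\alpha_1/\alpha_0$, we obtain
\[
|h_1(e^{-2\pi\ii\lambda}p)-h_1(p)|\le Ce^{-c\sqrt{\log N}}
\]
on the whole circle $|p|=e^{-\alpha_1(\ell_*+1-\ell_1)}$, whose radius is bounded below. Cauchy's estimate for the first derivative gives
\[
2\sin(\pi\lambda)\,|h_1'(0)|\le Ce^{-c\sqrt{\log N}}.
\]
Now $|h_1'(0)|=|g_1'(z_*)/\varphi(z_*)|\ge1/C$, because $Q_3\le M$. Also $\sin(\pi\lambda)\ge c(1-\lambda)$ for $\lambda\in[\alpha_-/\alpha_+,1]$. Hence $|\alpha_0-\alpha_1|\le Ce^{-c\sqrt{\log N}}$.

Since $\theta_\nu=e^{\alpha_\nu\ell_\nu}$, this and \eqref{eq:gap} also bound $|\theta_0-\theta_1|$. Decreasing $c$ absorbs the constant $C$ for large $N$, and the first two assertions follow.

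\medskip\noindent\emph{Step 5: the margins nearly coincide.}
Suppose the third assertion fails for some $M$ and $\eta$. Then there is a sequence with $N\to\infty$ of data sets, pairs $F_0,F_1$ and points $x$ such that $|F_0(x)-F_1(x)|>\eta$.

Pass to a subsequence along which the parameters converge and, by Lemma \ref{lem:reg}(a) and Montel's theorem, $g_0$ and $g_1$ converge locally uniformly. The two limiting parameter pairs are equal by Steps 3 and 4. So \eqref{eq:small} shows that the two limit functions agree on an interval, and hence everywhere. Call the common limit $g_\infty$. By Lemma \ref{lem:reg}(b) and (c), it is nonincreasing on $\R$ with limits $1$ and $0$. Being analytic, it is strictly decreasing.

After passing to a further subsequence and possibly exchanging the labels, there are fixed $s<s'$ with
\[
F_0(x)<\Phi(s)<\Phi(s')<F_1(x).
\]
The proportion of observations exceeding $x$ is then at least $\mu_0((s,\infty))$ and at most $\mu_1((s',\infty))$. In the limit $g_\infty(s)\le g_\infty(s')$, a contradiction. \qed

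\section{Auxiliary results for Section \ref{sec:est}}\label{app:aux}

We use the maximum principle for subharmonic functions that are bounded above, with finitely many exceptional boundary points allowed. We also use the two-constants theorem: if $f$ is analytic on a bounded domain, $|f|\le H$, and $\limsup|f|\le m\le H$ on a part $E$ of the boundary, then $|f(z)|\le m^{\omega}H^{1-\omega}$, where $\omega$ is the harmonic measure of $E$ at $z$. See \cite[Chapters 3 and 4]{ransford}.

\begin{lemma}\label{lem:V}
There are absolute constants $R_0>1$ and $r_1\in(0,1/2)$ with the following properties.
\begin{enumerate}[(i)]
\item $V$ extends analytically from $(R_0,\infty)$ to the sector $\Omega=\{|y|>R_0,\ |\arg y|<5\pi/4\}$ on the Riemann surface of the logarithm. There $\ov\Phi(V(y))=e^{-y}$ and
\[
V(y)=\sqrt{2y}+O(|y|^{-1/2}\log|y|).
\]
\item $V$ continues analytically from $(0,r_1)$ along every path in $\{0<|y|<r_1\}$. It satisfies $|V(y)|^2\le b|\log y|$, where $\log y$ is continued along the same path.
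\item Fix an integer $k_0$ with $2\pi k_0>R_0+\pi$. The function
\[
\zeta(p)=-V\bigl(2\pi\ii k_0-\Log(1-p)\bigr)
\]
is analytic for $|p|<1$ and satisfies $\ov\Phi(\zeta(p))=p$. After $k_0$ clockwise turns about the origin, the continuation in (ii) becomes $\zeta(e^{-y})$.
\end{enumerate}
We put $z_*=\zeta(0)$. Thus $\ov\Phi(z_*)=0$ and $\zeta'(0)=-1/\varphi(z_*)$.
\end{lemma}

\begin{proof}
(i) Uniformly in $|\arg z|\le0.7\pi$, we have $\ov\Phi(z)=\varphi(z)z^{-1}(1+O(|z|^{-2}))$; see \cite[\S7.12]{nist}. So for large $|z|$ in this sector, $\Lambda=-\log\ov\Phi$ has an analytic branch that is real on the positive axis and satisfies $\Lambda(z)=z^2/2+O(\log|z|)$.

For $y\in\Omega$ and $R_0$ large, the unit disc about $\sqrt{2y}$ lies in the sector. On its boundary $|z^2/2-y|\ge|\sqrt{2y}|-1/2$. By Rouch\'e's theorem, $\Lambda(z)=y$ has exactly one root in the disc, and it is simple. The root is analytic in $y$, and by symmetry it equals $V(y)$ for $y>R_0$. The expansion follows from $z^2=2y+O(\log|y|)$.

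(ii) For $y>0$, the symmetry of the normal law gives
\[
V(y)=-V\bigl(-\log(1-e^{-y})\bigr).
\]
For small $|y|$, the inner argument equals $-\log y+O(|y|)$. Its real part exceeds $R_0$, however often $y$ winds about the origin. Now apply (i).

(iii) The point $2\pi\ii k_0-\Log(1-p)$ has imaginary part greater than $R_0$, so it lies in $\Omega$. By (i), $\ov\Phi(\zeta(p))=1-(1-p)=p$. Finally, $k_0$ clockwise turns add $2\pi\ii k_0$ to $-\log(1-e^{-y})$.
\end{proof}

The next lemma is a quantitative form, on a finite range, of the Phragm\'en--Lindel\"of argument behind the theorems of Hardy and Carlson.

\begin{lemma}\label{lem:hardy}
Let $R\ge1$ and $\beta,\gamma>0$. There are $c_0,U_0>0$, depending only on these numbers, such that the following holds for $U\ge U_0$. Let $f$ be analytic near $\{R\le|\ell|\le U,\ |\arg\ell|\le\pi\}$. Suppose that $|f(\ell)|\le He^{\beta|\ell|}$ on this set, that $|f|\le H$ where $\arg\ell=\pm\pi$, and that $|f(\ell)|\le He^{-\gamma\ell}$ on $[R,U]$. Then
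\[
|f(\ell)|\le He^{-c_0\sqrt U},\qquad|\ell-3R|\le R .
\]
\end{lemma}

\begin{proof}
Take $H=1$ and write $\ell=re^{\ii\vartheta}$. On the upper half-annulus consider the harmonic functions
\begin{align*}
v(\ell)&=\Re\Bigl[\ell\Bigl(1+\frac{\ii}{\pi}\log\frac\ell U\Bigr)\Bigr]
=r\Bigl[\Bigl(1-\frac\vartheta\pi\Bigr)\cos\vartheta+\frac{\sin\vartheta}{\pi}\log\frac Ur\Bigr],\\
\omega(\ell)&=\frac2\pi\arctan\frac{2U\Im\ell}{U^2-|\ell|^2}.
\end{align*}
The function $v$ equals $r$ on the positive axis and $0$ on the negative axis. It is at most $U$ on the outer arc and $O(\log U)$ on the inner arc. The function $\omega$ is nonnegative, equals $1$ on the outer arc, and is at most $2\Im\ell/U$ for $r\le U/2$. The maximum principle gives
\[
\log|f|+\gamma v\le(\beta+\gamma)U\omega+O(\log U).
\]

Fix $\delta\in(0,1/2)$ so small that $\gamma\pi^{-1}\log(1/\delta)\ge2(\beta+\gamma)+2\gamma$. On the arc $r=\delta U$ we get
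\begin{equation}\label{eq:arc}
\log|f|\le O(\log U)-\gamma r\Bigl[\Bigl(1-\frac\vartheta\pi\Bigr)\cos\vartheta+2\sin\vartheta\Bigr]
\le O(\log U)-\frac{\gamma\delta U}{2}\cos\frac\vartheta2 .
\end{equation}
Indeed, the bracket is at least $1/2$ for $\vartheta\le\pi/2$, and at least $\sin\vartheta\ge\cos(\vartheta/2)$ for $\vartheta\ge\pi/2$. Applying the same argument to $\ov{f(\ov\ell)}$ extends the final bound in \eqref{eq:arc} to $|\vartheta|\le\pi$.

Now work in the slit annulus $\{R<r<\delta U,\ |\vartheta|<\pi\}$. The harmonic function
\[
u(\ell)=(r^{1/2}-Rr^{-1/2})\cos(\vartheta/2)
\]
vanishes on the slit and on the inner circle. On the outer circle it is at most $\sqrt{\delta U}\cos(\vartheta/2)$. A second application of the maximum principle gives
\[
\log|f|\le O(\log U)-\frac\gamma2\sqrt{\delta U}\,u .
\]
Since $u$ is bounded below by a positive constant on $|\ell-3R|\le R$, the lemma follows.
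\end{proof}

\begin{lemma}\label{lem:chain}
Write $\mathbb D(z,r)$ for the open disc with center $z$ and radius $r$. Suppose that $\mathbb D(z_{i+1},s_{i+1})\subset\mathbb D(z_i,2s_i)$ for $0\le i<m$. Let $f$ be continued analytically through the discs $\mathbb D(z_i,4s_i)$, with $|f|\le H$ on each. If $|f|\le H\epsilon$ on $\mathbb D(z_0,s_0)$ for some $\epsilon\le1$, then $|f|\le H\epsilon^{2^{-m}}$ on $\mathbb D(z_m,s_m)$.
\end{lemma}

\begin{proof}
By Hadamard's three-circles theorem, the supremum of $|f|$ on $\mathbb D(z_i,2s_i)$ is at most the geometric mean of its suprema on $\mathbb D(z_i,s_i)$ and $\mathbb D(z_i,4s_i)$. The claim follows by induction on $i$.
\end{proof}

\end{document}
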